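# Sign preservation and duality in the design of clamped plates

Claude

*Autonomous unpublished manuscript*

**2020 Mathematics Subject Classification.** 35J40, 49Q10, 74K20, 74P05.

**Keywords.** clamped plate, Boggio–Hadamard conjecture, variable thickness, deflection constraints.

**Abstract**

We study clamped Kirchhoff plates of variable thickness on a bounded planar domain with smooth boundary, for any Poisson ratio in ]−1, 1[. We prove that every such plate can be given a strictly positive Green function by adding an arbitrarily small volume of material, provided that no upper bound is placed on the thickness. Thus the Boggio–Hadamard property can be restored by design on every smooth domain. We also determine the uniform closure of the Green functions obtained by removing material. It follows that, for a load of one sign and a thickness bounded above but with no positive lower bound, a pointwise deflection constraint costs the same weight as a single compliance constraint, provided that the thickest plate satisfies the latter strictly.

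## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^\infty$ boundary, possibly with holes. The clamped Kirchhoff plate is described by

$$\operatorname{div}\operatorname{div}\big(u^3[(1-\nu)\nabla^2y+\nu\,\Delta y\,I]\big)=f\ \text{ in }\Omega,\qquad y=\partial_ny=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $y$ is the deflection, $f$ is the load and $\nu\in\,]-1,1[$ is the Poisson ratio. A *thickness* $u$ is a strictly positive function in $C^\infty(\bar\Omega)$. We write $w=u^3$ for the rigidity, and $G_w$ for the Green function of (1.1). The plate is *sign-preserving* if $f\le0$ implies $y\le0$, that is, if $G_w\ge0$.

For $f\le0$ and $r>0$, the minimum weight problem reads

$$\text{Min}\int_\Omega u\,dx,\qquad 0<u\le M,\qquad y\ge-r\ \text{ in }\Omega. \tag{P}$$

Sprekels and Tiba [19] studied this problem for beams. Their approach has two ingredients. One is the sign property, which they proved for the clamped beam with an arbitrary thickness [19, Theorem 3.1]. The other is an auxiliary problem governed by the total load $\int f$. They also asked whether the deflection is monotone in the thickness. We investigate what becomes of these matters for plates.

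The sign property is the subject of the Boggio–Hadamard conjecture. For constant thickness it holds on the disc (Boggio [3]) and on domains close to it (Grunau and Sweers [13]). It fails on an infinite strip (Duffin [6]), on eccentric ellipses (Garabedian [9]) and on annuli (Engliš and Peetre [8]); see [10] for a survey. On a general smooth domain, Grunau, Robert and Sweers [12] bound the negative part of the Green function. Other positive results change the equation or the support: [7] adds a large tension depending on the load, and [18] changes the boundary condition on part of an annulus.

Weights have been studied for the operator $\Delta w\Delta$, for example in [15]. That operator corresponds to the degenerate value $\nu=1$, and a conformal map carries Boggio's result to a weighted operator on any simply connected domain. This device is not available for (1.1), nor for domains with holes.

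In a design problem the thickness is at our disposal, so we may ask whether it can be chosen to restore the sign property. Our main result is that this is always possible, at an arbitrarily small cost in weight. Put $d(x)=\operatorname{dist}(x,\partial\Omega)$ and

$$h(x,x')=\frac{d(x)^2d(x')^2}{\big(|x-x'|+d(x)+d(x')\big)^2}.$$

On the disc, Boggio's Green function is comparable to $h$. A *kernel* is a continuous symmetric function on $\bar\Omega\times\bar\Omega$ that vanishes when either variable is on $\partial\Omega$. For a finite signed measure $\mu$ we set $K(\mu)=\iint K\,d\mu\,d\mu$. We write $K\preceq K'$ if $K(\mu)\le K'(\mu)$ for all $\mu$, and reserve $\le$ for the pointwise order.

**Theorem 1.1** *Let $u_0$ be a thickness, $w_0=u_0^3$, and $\eta>0$. There are a thickness $u\ge u_0$ and a constant $C>0$ such that*

$$|\{u\ne u_0\}|<\eta,\qquad \int_\Omega(u-u_0)\,dx<\eta,\qquad C^{-1}h\le G_w\le Ch\ \text{ in }\Omega\times\Omega .$$

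*If $K$ is any kernel with $0\preceq K\preceq G_{w_0}$ and $K\ge0$, then $u$ can be chosen so that also $\|G_w-K\|_\infty<\eta$. No other kernel is a uniform limit of Green functions of sign-preserving plates with $u\ge u_0$.*

The second result concerns the removal of material. It links (P) to the following problem, in which the state constraint is replaced by one bound on the compliance, expressed through the total load:

$$\text{Min}\int_\Omega u\,dx,\qquad 0<u\le M,\qquad \int_\Omega fy\,dx\le r\int_\Omega|f|\,dx. \tag{C}$$

**Theorem 1.2** *(a) Let $u_0$ be a thickness. A kernel $K$ is a uniform limit of Green functions of plates with $u\le u_0$ if and only if $K\succeq G_{w_0}$. The thicknesses can be taken equal to $u_0$ outside sets of arbitrarily small area.*

*(b) Let $f\in L^1(\Omega)$, $f\le0$ and $M<\infty$. Assume that $u\equiv M$ satisfies the compliance constraint strictly. Then $\inf(\mathrm P)=\inf(\mathrm C)$.*

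In particular, for plates there is no comparison principle in the thickness beyond the order $\preceq$.

The idea of producing arbitrary nonlocal energies with high-contrast materials is due to Camar-Eddine and Seppecher [4], who treated three-dimensional elasticity. Our chain of ribs is related to the pantographic beams of [2]. Milton and Camar-Eddine [17] showed that soft modes can be added to a periodic elastic composite without loss of stiffness under a given stress; Theorem 1.2 is a global counterpart for plates. Such approximation results do not by themselves give a sign, because a Green function vanishes to second order at the boundary. The main step for Theorem 1.1 is the construction of a coupling that corrects the sign there and can be realized by ribs.

Section 2 constructs the ribs, Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.2.

We use the following notation. Functions in $H=H^2_0(\Omega)$ are extended by zero. The space $H$ embeds compactly in $C^\alpha(\bar\Omega)$ for $\alpha<1$. The form $q(Z)=(1-\nu)|Z|^2+\nu(\operatorname{tr}Z)^2$ is positive definite on symmetric matrices, and

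$$E_w(y)=\int_\Omega w\,q(\nabla^2y)\,dx .$$

The same symbol denotes the associated bilinear form. We put $E=E_1$ and $G=G_1$, so that $G$ is the Green function of $\Delta^2$. If $V\subset H$ is a closed subspace, $G_w^V$ is the Green function of $E_w$ on $V$. Then

$$G^V_w(\mu)=\sup_{y\in V}\{2\langle\mu,y\rangle-E_w(y)\}=\sup\{\langle\mu,y\rangle^2:\ y\in V,\ E_w(y)\le1\}. \tag{1.2}$$

Hence $w\ge w_0$ implies $0\preceq G_w\preceq G_{w_0}$. This proves the necessity statements in Theorems 1.1 and 1.2(a).

## 2 The Ribbed Plate

Fix a rigidity $w$, give $H$ the scalar product $E_w$, and put $g_x=G_w(\cdot,x)$. Let $D$ be a connected open set with $\bar D\subset\Omega$, and let

$$V_D=\{y\in H:\ y\text{ is affine on }D\}.$$

The functions $g_x$ form a compact subset of $H$ with dense span. Therefore

$$K_S(x,x')=E_w(Sg_x,g_{x'})$$

defines an order isomorphism between the operators $0\le S\le I$ and the kernels $0\preceq K\preceq G_w$. Weak convergence of such operators implies uniform convergence of their kernels. The orthogonal projection onto $V$ has the kernel $G_w^V$. In particular,

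$$G_w^{V_D}\preceq K\preceq G_w\iff K=K_{I-B}\ \text{ with }0\le B\le I\text{ and }B=0\text{ on }V_D. \tag{2.1}$$

**Definition 2.1** (a) A *balanced load* in $D$ is a finite sum $\ell=\sum c_k\delta_{x_k}$, with $x_k\in D$, that annihilates the affine functions.

(b) A *rib sequence* in an open set $U$ is a sequence of nonnegative $\sigma_n\in C_c^\infty(U)$ with $|\operatorname{supp}\sigma_n|\to0$ and $\int\sigma_n^{1/3}dx\to0$.

Replacing $w$ by $w+\sigma_n$ adds a volume of at most $\int\sigma_n^{1/3}dx$. We first show that ribs can impose one linear relation on the deflection and nothing else.

**Proposition 2.2** *Let $\ell$ be a balanced load carried by a smooth embedded arc, and let $U\subset D$ be an open neighborhood of the arc. There is a rib sequence in $U$ with the following properties.*

*(a) If $y_n\rightharpoonup y$ in $H$ and $E_{\sigma_n}(y_n)$ is bounded, then $\ell(y)=0$.*

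*(b) If $y\in C_c^\infty(\Omega)$ and $\ell(y)=0$, there are $y_n\to y$ in $H$ with $y_n=y$ outside $U$ and $E_{\sigma_n}(y_n)=0$.*

**Proof.** *Step 1. A strip of triangles.* After prolonging and reparametrizing the arc, we find a diffeomorphism $\Phi$ from a neighborhood of $[0,1]\times\{0\}$ into $U$ such that $x_k=\Phi(s_k,0)$, with $s_k\in\,]0,1[$ rational. Let $\varepsilon=1/N$, where $N\to\infty$ through even integers for which all $Ns_k$ are even integers. Constants below are independent of $\varepsilon$ and $j$. For $0\le j\le N$ put

$$b_j=\Phi(j\varepsilon,0)\quad(j\text{ even}),\qquad b_j=\Phi(j\varepsilon,\varepsilon)\quad(j\text{ odd}).$$

For $1\le j\le N-1$, let $T_j$ be the triangle $b_{j-1}b_jb_{j+1}$. After magnification by $1/\varepsilon$, any bounded number of consecutive triangles is within $O(\varepsilon)$ of a uniformly nondegenerate affine image of the standard zigzag strip. Also, $\operatorname{dist}(T_i,T_j)\ge c|i-j|\varepsilon$ for $|i-j|\ge3$.

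We use three affine functions:

- $L_jy$ interpolates $y$ at the vertices of $T_j$;
- $\lambda_j$ equals 1 at $b_j$ and 0 at $b_{j\pm1}$;
- $n_j$ has a unit gradient and vanishes at $b_j$ and $b_{j+1}$.

For $1\le j\le N-2$, define $k_j(y)$ by $L_{j+1}y-L_jy=k_j(y)\,n_j$. Each $x_k$ is a vertex $b_i$, and

$$y(b_i)=L_1y(b_i)+\sum_{j<i}k_j(y)\,n_j(b_i).$$

Since $\ell(L_1y)=0$, we obtain

$$\ell(y)=\sum_{j=1}^{N-2}\gamma_jk_j(y),\qquad|\gamma_j|\le C, \tag{2.2}$$

with coefficients $\gamma_j$ independent of $y$.

For $1\le j\le N-2$, define the point $a_j$ by

$$\lambda_j(a_j)=\lambda_{j+1}(a_j),\qquad n_j(a_j)=\varepsilon^2\gamma_j\lambda_j(a_j).$$

The function $\lambda_j-\lambda_{j+1}$ equals 1 at $b_j$ and $-1$ at $b_{j+1}$. Hence these two lines are uniformly transversal, $a_j=\frac12(b_j+b_{j+1})+O(\varepsilon^2)$, and $\lambda_j(a_j)=\frac12+O(\varepsilon)$. For any numbers $t_j$, the affine functions $A_j=L_jy+t_j\lambda_j$ satisfy

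$$A_j(a_j)-A_{j+1}(a_j)=\lambda_j(a_j)\,\big(t_j-t_{j+1}-\varepsilon^2\gamma_jk_j(y)\big). \tag{2.3}$$

*Step 2. The ribs.* Set $a_0=b_1$, $a_{N-1}=b_{N-1}$ and

$$P_j=\{b_{j-1},b_{j+1},a_{j-1},a_j\},\qquad r_j(x)=\operatorname{dist}(x,P_j).$$

Let $X_j$ consist of the four segments from the barycenter of $T_j$ towards the points of $P_j$, each stopped at the distance $\varepsilon^8$ from its target.

In the magnified limit, the unshortened segments lie in the interior of $T_j$ except for their tips. Segments from different triangles then meet only at common tips, and at nonzero angles. Therefore

$$\operatorname{dist}(x,X_i)\ge c\,r_j(x)\ge c\,\varepsilon^8\qquad\text{for }x\in X_j,\ i\ne j. \tag{2.4}$$

Choose a smooth $\sigma$ with $0\le\sigma\le\varepsilon^{-18}$ that equals $\varepsilon^{-18}$ within the distance $\varepsilon^9$ of $\bigcup X_j$ and vanishes beyond the distance $2\varepsilon^9$. Its support has area $O(\varepsilon^9)$, and $\int\sigma^{1/3}dx=O(\varepsilon^3)$. So we have a rib sequence.

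*Step 3. Proof of (a).* It is enough to show that $|\ell(y)|\le C\varepsilon$ for smooth $y$ with $E_{w+\sigma}(y)\le1$. By Fubini's theorem,

$$\int_{|z|<\varepsilon^9}\int_{X_j+z}|\nabla^2y|^2\,ds\,dz\le C\varepsilon^9\varepsilon^{18}.$$

Thus the inner integral is $O(\varepsilon^9)$ for some $z$. On $X_j+z$, the function $y$ then differs by $O(\varepsilon^{9/2})$ from its affine Taylor polynomial at the center. Since $y$ is bounded in $C^{1/2}$, there is an affine $\hat A_j$ with $y-\hat A_j=O(\varepsilon^{9/2})$ on $X_j$.

Let $p\in P_j$, and let $p',p''$ be the points of the corresponding segment at the distances $\varepsilon^8$ and $2\varepsilon^8$ from $p$. Then $\hat A_j(p)=2\hat A_j(p')-\hat A_j(p'')$. The $C^{1/2}$ bound gives $y-\hat A_j=O(\varepsilon^4)$ on $P_j$.

Put $t_j=(\hat A_j-L_jy)(b_j)$ and $A_j=L_jy+t_j\lambda_j$. The affine function $A_j-\hat A_j$ is $O(\varepsilon^4)$ at the vertices of $T_j$, so $y-A_j=O(\varepsilon^4)$ on $P_j$. Since $b_1\in P_1$ and $b_{N-1}\in P_{N-1}$, both $t_1$ and $t_{N-1}$ are $O(\varepsilon^4)$. By (2.3),

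$$t_j-t_{j+1}=\varepsilon^2\gamma_jk_j(y)+O(\varepsilon^4).$$

Summing and using (2.2), we get $\varepsilon^2\ell(y)=O(\varepsilon^3)$.

*Step 4. Proof of (b).* Now $y$ is a fixed smooth function, so $k_j(y)=O(\varepsilon)$. Put

$$t_j=-\varepsilon^2\sum_{i<j}\gamma_ik_i(y),\qquad A_j=L_jy+t_j\lambda_j .$$

Then $t_j=O(\varepsilon^2)$, and $t_1=t_{N-1}=0$ because $\ell(y)=0$. By (2.3), at each $p\in\bigcup P_j$ all the $A_j$ with $p\in P_j$ have the same value $\alpha_p=y(p)+O(\varepsilon^2)$.

These points are $c\varepsilon$-separated. Adding disjoint bumps of width $c\varepsilon$ to $y$, we obtain $\tilde y$ with

$$\tilde y(p)=\alpha_p,\qquad|\nabla^k(\tilde y-y)|\le C\varepsilon^{2-k}\quad(k\le2).$$

The bumps occupy an area $O(\varepsilon)$, so $\tilde y\to y$ in $H$. Within any distance $O(\varepsilon)$ of $T_j$ we have

$$|A_j-\tilde y|\le C\varepsilon r_j,\qquad|\nabla(A_j-\tilde y)|\le C\varepsilon,\qquad|\nabla^2(A_j-\tilde y)|\le C. \tag{2.5}$$

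Let $e_j$ and $e_j'$ be regularized distances [20, Ch. VI] to $X_j$ and to $\bigcup_{i\neq j}X_i$. By (2.4), $e_j+e_j'\ge c(\varepsilon^8+r_j)$. Put $\chi_j=\beta(e_j/e_j')$, where $\beta$ is smooth, equals 1 on $[0,c_0]$ and vanishes on $[2c_0,\infty]$.

If $c_0$ is small, the supports of the $\chi_j$ are disjoint and lie within $O(\varepsilon)$ of the respective $T_j$. Moreover, $\chi_j=1$ within the distance $c\varepsilon^8$ of $X_j$, and $|\nabla^k\chi_j|\le C(\varepsilon^8+r_j)^{-k}$. The function

$$y_\varepsilon=\tilde y+\sum_j\chi_j\,(A_j-\tilde y)$$

is therefore locally affine near $\operatorname{supp}\sigma$. By (2.5), the Hessian of the $j$-th term is bounded by $C\varepsilon/(\varepsilon^8+r_j)$. Hence

$$\|\nabla^2(y_\varepsilon-\tilde y)\|_{L^2}^2\le CN\varepsilon^2\log(1/\varepsilon)\to0.\qquad\square$$

**Theorem 2.3** *If $G_w^{V_D}\preceq K\preceq G_w$, there is a rib sequence in $D$ such that $G_{w+\sigma_n}\to K$ uniformly.*

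**Proof.** By a diagonal argument, the set of attainable kernels is closed under uniform limits.

First let $K=G_w^V$, where $V$ is the common null space of linearly independent balanced loads $\ell_1,\dots,\ell_m$. Small translations make their supports disjoint and change $G_w^V$ arbitrarily little. Since $D$ is connected, a smooth embedded arc in $D$ visits these supports one after another. We cut it into $m$ disjoint arcs, apply Proposition 2.2 in disjoint neighborhoods of them, and add the rib sequences.

The functions $G_{w+\sigma_n}(\cdot,x)$ have bounded energy $E_{w+\sigma_n}$. By (a), any weak limit $g$ belongs to $V$. Testing with the sequences from (b) gives $E_w(g,y)=y(x)$ for all $y\in V\cap C_c^\infty(\Omega)$. These functions are dense in $V$, which has finite codimension. Thus $g=G_w^V(\cdot,x)$. The convergence is uniform because the kernels are equicontinuous.

In general, write $K=K_{I-B}$ as in (2.1). The Riesz representatives of the balanced loads in $D$ form an infinite-dimensional subspace $\mathcal N$, which is dense in $V_D^\perp$. Compressing $B$ to increasing finite-dimensional subspaces of $\mathcal N$, we may assume that

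$$B=\sum_{i=1}^m\theta_i\,\psi_i\otimes\psi_i,$$

with orthonormal $\psi_i\in\mathcal N$ and $\theta_i\in[0,1]$.

We now use the standard approximation of positive contractions by projections [14]. Take an orthonormal sequence $(\xi_k)$ in $\mathcal N$ that is orthogonal to the $\psi_i$. For each $k$, the vectors

$$\theta_i^{1/2}\psi_i+(1-\theta_i)^{1/2}\xi_{km+i},\qquad1\le i\le m,$$

are orthonormal. The projections onto their spans converge weakly to $B$, and the complementary projections are covered by the first case. $\square$

## 3 The Sign-Preserving Plate

We abbreviate $d=d(x)$ and $d'=d(x')$. The following estimate is the starting point. By Grunau, Robert and Sweers [12, Theorem 1], on every bounded smooth planar domain there are $c_1\ge0$ and $c_2>0$ such that

$$c_2^{-1}H_\Omega\le G+c_1d^2d'^2\le c_2H_\Omega,\qquad H_\Omega=dd'\min\Big\{1,\frac{dd'}{|x-x'|^2}\Big\}.$$

Since $|d-d'|\le|x-x'|$, the function $H_\Omega$ is comparable to $h$. Also $d^2d'^2\le Ch$. Hence

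$$G\ge c\,h-C\,d^2d'^2,\qquad|G|\le Ch. \tag{3.1}$$

For small $t>0$, the set $\Gamma_t=\{d=t\}$ is a finite union of smooth closed curves, and $D_t=\{d>t\}$ is connected. We write $V_t=V_{D_t}$. The length of $\Gamma_t$ in any disc of radius $s$ is at most $Cs$, so

$$\int_{\Gamma_t}(|x-z|+t)^{-2}\,ds(z)\le C/t. \tag{3.2}$$

Integrating twice along the normals to $\partial\Omega$ gives

$$\int_{\Gamma_t}y^2\,ds\le Ct^3E(y),\qquad y\in H. \tag{3.3}$$

The idea is to encourage the points of a curve near the boundary to move together. This removes a small fraction of the local term $h$ in (3.1), and returns it as a large multiple of $d^2d'^2$.

**Lemma 3.1** *There is a small $\rho>0$ such that, for each $\tau\in\,]0,\rho^2]$, some kernel $K^\tau$ satisfies $G^{V_\tau}\preceq K^\tau\preceq G$ and*

$$|K^\tau|\le Ch\ \text{ in }\Omega\times\Omega,\qquad K^\tau\ge c\,h\ \text{ if }d,d'\le2\rho .$$

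*The constants $c,C>0$ do not depend on $\tau$.*

**Proof.** Until $\rho$ is fixed, constants depend only on $\Omega$. Let $A_\tau y$ be the $L^2(\Gamma_\tau)$-projection of $y$ onto the affine functions. Since $\Gamma_\tau$ tends to $\partial\Omega$, which is not contained in a line,

$$\sup_\Omega|A_\tau y|\le C\int_{\Gamma_\tau}|y|\,ds .$$

Write $\Gamma=\Gamma_\rho$ and $\tilde y=y-A_\tau y$, and define

$$B(y,v)=\rho^{-3}\Big(\int_\Gamma\tilde y\,\tilde v\,ds-\frac1{|\Gamma|}\int_\Gamma\tilde y\,ds\int_\Gamma\tilde v\,ds\Big).$$

This form is nonnegative and vanishes on $V_\tau$. By (3.3), $B(y,y)\le CE(y)$. Let $g_x=G(\cdot,x)$. By (2.1), for a sufficiently small $\theta>0$ depending only on $\Omega$, the kernel

$$K^\tau(x,x')=G(x,x')-\theta B(g_x,g_{x'})$$

lies between $G^{V_\tau}$ and $G$.

From (3.1) and (3.2) we get $|A_\tau g_x|\le C\tau d^2\le C\rho^2d^2$. As $\Omega$ is bounded, it follows that

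$$|\tilde g_x(z)|\le C\,d^2\rho^2(|x-z|+\rho)^{-2},\qquad z\in\Gamma. \tag{3.4}$$

For each $z$, one of $|x-z|$ and $|x'-z|$ is at least $|x-x'|/2$. Thus (3.2) and (3.4) give, for $d,d'\le2\rho$,

$$\rho^{-3}\int_\Gamma|\tilde g_x\tilde g_{x'}|\,ds\le\frac{C\,d^2d'^2}{(|x-x'|+\rho)^2}\le C\,h(x,x').$$

If $d\le2\rho$, an arc of $\Gamma$ of length at least $\rho$ lies within $2\rho$ of $x$. On this arc, $h(x,z)\ge d^2/25$. The lower bound in (3.1) then yields, for small $\rho$,

$$\int_\Gamma\tilde g_x\,ds\ge c\rho\,d^2-C\rho^2d^2\ge\tfrac c2\,\rho\,d^2 .$$

Altogether,

$$K^\tau\ge(c-C\theta)\,h+\Big(\frac{c\,\theta}{\rho}-C\Big)d^2d'^2\qquad\text{for }d,d'\le2\rho .$$

We fix $\theta$ so that the first coefficient is positive, and then $\rho$ so that the second is positive. With $\rho$ fixed, (3.4) gives $|K^\tau-G|\le Cd^2d'^2$ everywhere. This proves the upper bound. $\square$

Next we carry the positivity into the interior. Let $Sy$ be the harmonic function in $D_\rho$ that equals $y$ on $\Gamma_\rho$. Choose $\chi\in C_c^\infty(D_\rho)$ with $0\le\chi\le1$ and $\chi=1$ on $D_{2\rho}$, and put

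$$Ty=y+\chi\,(Sy-y).$$

Then $Ty=y$ outside $D_\rho$, and $T$ fixes every function that is affine on $D_\rho$. Subtract an affine function from $y$, and use the Poincaré inequality, the maximum principle and interior estimates for $Sy$. This gives a constant $C_T\ge1$ such that

$$\int_{D_t}q(\nabla^2Ty)\,dx\le C_T\int_{D_t}q(\nabla^2y)\,dx\qquad\text{for all }t\le\rho. \tag{3.5}$$

Moreover, $Ty(x)=\int y\,d\omega_x$ for a probability measure $\omega_x$. If $d(x)\le\rho$, then $\omega_x=\delta_x$. Otherwise $\omega_x$ is carried by $\{\rho\le d\le2\rho\}$. We write $T^*\mu=\int\omega_x\,d\mu(x)$ and define

$$L^\tau(x,x')=\iint K^\tau\,d\omega_x\,d\omega_{x'}.$$

**Lemma 3.2** *We have $c\,h\le L^\tau\le Ch$ in $\Omega\times\Omega$, with $c,C>0$ independent of $\tau$, and*

$$G^{V_\tau}(\mu)\le L^\tau(\mu)\le G(T^*\mu)\qquad\text{for all }\mu .$$

**Proof.** If $d,d'\le\rho$, then $L^\tau=K^\tau$. Suppose that one of the two distances exceeds $\rho$. Then $h(x,x')$ is comparable to $d^2d'^2$, and so is $K^\tau$ on the support of $\omega_x\otimes\omega_{x'}$. This proves the pointwise bounds.

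Next, $L^\tau(\mu)=K^\tau(T^*\mu)$. Since $T$ fixes $V_\tau$, (1.2) gives $G^{V_\tau}(T^*\mu)=G^{V_\tau}(\mu)$. The remaining inequalities now follow from Lemma 3.1. $\square$

The last lemma strengthens uniform convergence at the boundary.

**Lemma 3.3** *Let $w$ be constant on $\{d\le\tau\}$, and let $K,K'$ both lie between $G_w^{V_\tau}$ and $G_w$ in the order $\preceq$. Then*

$$|K-K'|\le C_\tau\,d^2d'^2\,\|K-K'\|_\infty .$$

**Proof.** Put $F=K-K'$. By (2.1), $F(\cdot,x')$ belongs to $H$ and is $E_w$-orthogonal to $V_\tau$. In particular, it is biharmonic in $\{0<d<\tau\}$.

For any $z\in H$ that is biharmonic there, the local boundary estimates [1] bound the $C^2$ norm of $z$ on $\{d\le\tau/2\}$ by $C\|z\|_\infty$. Hence $|z|\le Cd^2\|z\|_\infty$ in $\Omega$. Apply this to $F$ in the variable $x$ and then, by symmetry, in $x'$. $\square$

**Proof of Theorem 1.1.** It suffices to treat the statement involving $K$, since $K=0$ is allowed.

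*Step 1. Cutting off $K$.* Let $\zeta_n=\beta(n^{-1}\log(1/d))$, where $0\le\beta\le1$ is smooth, equals 1 on $]-\infty,1]$ and vanishes on $[2,\infty[$. For large $n$ we have $|\nabla^k\zeta_n|\le C/(nd^k)$ for $k=1,2$. Hardy's inequality

$$\|y/d^2\|_{L^2}+\|\nabla y/d\|_{L^2}\le C\|\nabla^2y\|_{L^2}$$

gives $E_{w_0}(\zeta_ny)\le(1+C/n)E_{w_0}(y)$.

Multiply $\zeta_n$ by a constant slightly less than 1, and take $n$ large. We obtain a nonnegative $\zeta\in C_c^\infty(\Omega)$ and a number $\vartheta\in\,]0,1[$ such that

$$E_{w_0}(\zeta y)\le\vartheta E_{w_0}(y)\quad(y\in H),\qquad\|K_1-K\|_\infty<\eta/3,$$

where $K_1(x,x')=\zeta(x)\zeta(x')K(x,x')$. Note that $K_1\ge0$ and $K_1\succeq0$.

*Step 2. The target kernel.* Choose

$$\kappa\ge\frac{C_T\max w_0}{1-\vartheta}$$

so large that $\|L^\tau\|_\infty/\kappa<\eta/3$ for all $\tau$. Then choose $\tau\le\rho^2$ so small that

$$2\tau<\rho,\qquad\operatorname{supp}\zeta\subset D_{2\tau},\qquad(1+\kappa^{1/3})\,|\Omega\setminus D_{2\tau}|<\eta/2 .$$

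Let $w_1$ be smooth, with $w_0\le w_1\le\kappa$, $w_1=\kappa$ on $\{d\le\tau\}$, and $w_1=w_0$ on $D_{2\tau}$. Put

$$K_2=K_1+\kappa^{-1}L^\tau .$$

By Lemma 3.2, and since $K_1\ge0$ has compact support in $\Omega\times\Omega$, the kernel $K_2$ is comparable to $h$. We claim that

$$G_{w_1}^{V_\tau}\preceq K_2\preceq G_{w_1}. \tag{3.6}$$

Functions in $V_\tau$ have no energy in $D_\tau$, so $G_{w_1}^{V_\tau}=\kappa^{-1}G^{V_\tau}$. The first inequality therefore follows from Lemma 3.2.

For the second, let $y,z\in H$ and $v=\zeta y+\kappa^{-1/2}Tz$. Outside $D_{2\tau}$ we have $v=\kappa^{-1/2}z$. Inside, we use $(a+b)^2\le a^2/\vartheta+b^2/(1-\vartheta)$ and (3.5). This gives

$$E_{w_1}(v)\le\int_{\Omega\setminus D_{2\tau}}q(\nabla^2z)\,dx+\frac{E_{w_0}(\zeta y)}{\vartheta}+\frac{C_T\max w_0}{(1-\vartheta)\kappa}\int_{D_{2\tau}}q(\nabla^2z)\,dx\le E_{w_0}(y)+E(z).$$

Insert $v$ in (1.2) and take the supremum over $y$ and $z$ separately:

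$$G_{w_1}(\mu)\ge G_{w_0}(\zeta\mu)+\kappa^{-1}G(T^*\mu)\ge K_2(\mu).$$

This proves (3.6).

*Step 3. Realization.* By Theorem 2.3, there is a rib sequence in $D_\tau$ with $G_{w_1+\sigma_n}\to K_2$ uniformly. By (1.2), these Green functions also lie between $G_{w_1}^{V_\tau}$ and $G_{w_1}$. Lemma 3.3 therefore gives

$$|G_{w_1+\sigma_n}-K_2|\le o(1)\,d^2d'^2\le o(1)\,h .$$

For large $n$, the thickness $u=(w_1+\sigma_n)^{1/3}$ has all the required properties. $\square$

**Remarks:** 1) Multiplying $u$ by a constant does not affect the sign of $G_w$. Hence every smooth domain carries a sign-preserving plate with $0<u\le M$, for any $M>0$. We obtain no bound on the ratio $\max u/\min u$.

2) By Jentzsch's theorem, the plates of Theorem 1.1 have a simple first eigenvalue and a positive first eigenfunction, for every positive continuous mass density.

3) Smoothness of the boundary is essential to our use of (3.1) and to Lemma 3.3. Domains with corners are not covered.

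## 4 The Grooved Plate

The main task is to add a kernel $\varphi(x)\varphi(x')$ to a given $G_w$ by thinning. Fix $\varphi\in C_c(\Omega)$ with $m=\|\varphi\|_\infty>0$, and put

$$R^2=m^2+\max_xG_w(x,x),\qquad\mathcal B_w=\{y\in H:\ E_w(y)\le1\}.$$

We shall engrave a pattern of creases whose only effect is to release one motion, close to $\varphi$.

For a finite union $\Sigma\subset\Omega$ of closed segments, let $\mathcal B(\Sigma)$ be the set of continuous functions $y$ on $\mathbb R^2$ that vanish outside $\Omega$, belong to $H^2(\mathbb R^2\setminus\Sigma)$, and satisfy

$$\int_{\Omega\setminus\Sigma}w\,q(\nabla^2y)\,dx\le1 .$$

This is the energy ball of the plate with hinges along $\Sigma$.

Let $\eta\in\,]0,m/4[$. The lines $x_1\pm x_2\in\Lambda\mathbb Z$ divide the plane into closed squares. Fix a connected compact subset of $\Omega$ containing $\operatorname{supp}\varphi$, and call a square *active* if it meets this set. For small $\Lambda$, the active squares lie in $\Omega$ and are connected through common sides. We can give them distinct nonzero values, and give the other squares the value 0, so that the resulting step function is within $\eta/2$ of $\varphi$.

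For even $n\ge4$, consider the *pixels* $\frac\Lambda n([i,i+1]\times[j,j+1])$. Group them into tiles according to the pair

$$\big(\lfloor(i+j)/n\rfloor,\ \lfloor(i-j)/n\rfloor\big).$$

The tiles are staircase approximations of the squares, and we give them the same values. Let $p_n$ be this step function and $\Sigma_n$ its jump set. For large $n$ we have $\Sigma_n\subset\Omega$ and $\|p_n-\varphi\|_\infty\le\eta$. We need three properties.

(T1) *$\Sigma_n$ is connected.* It is the union of the boundaries of the active tiles.

(T2) *At each pixel vertex, two pixels with a common side have the same value.* In the coordinates $(i+j,i-j)$, the four pixels are $(k,l)$, $(k+2,l)$ and $(k+1,l\pm1)$. One of the first two lies in the same tile as one of the last two.

(T3) *$\Sigma_n$ contains no three consecutive collinear pixel edges.* An edge can belong to $\Sigma_n$ only if $\lfloor(i+j)/n\rfloor$ or $\lfloor(i-j)/n\rfloor$ changes across it. Each of these events occurs at most once among three consecutive edges.

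Hinges along a fine staircase lock. This is an instance of the rugosity effect known from fluid mechanics [5].

**Lemma 4.1** *Any sequence $z_n\in\mathcal B(\Sigma_n)$, $n\to\infty$, has a subsequence that converges uniformly to an element of $\mathcal B_w$.*

**Proof.** Let $Q$ be a block of $3\times3$ pixels. A continuous function on $Q$ that is affine on each pixel has the form $\alpha(x_1)+\beta(x_2)$. Its gradient therefore has the same jump all along each interior grid line. If it is $H^2$ off $\Sigma_n$, then (T3) forces it to be affine.

There are finitely many hinge patterns in a block. The usual compactness argument and scaling thus give

$$\inf_{A\text{ affine}}\|z_n-A\|_{L^\infty(Q)}\le\frac Cn\,\|\nabla^2z_n\|_{L^2(Q\setminus\Sigma_n)} .$$

Let $\bar z_n$ be the convolution of $z_n$ with a radial mollifier of radius $\Lambda/n$. This operation preserves affine functions. Applying the estimate to the block around each pixel, we get

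$$\|z_n-\bar z_n\|_\infty\le C/n,\qquad\|\nabla^2\bar z_n\|_{L^2(\mathbb R^2)}\le C .$$

A subsequence converges uniformly to some $v\in H^2(\mathbb R^2)$ that vanishes outside $\Omega$, so $v\in H$. Away from the lines $x_1\pm x_2\in\Lambda\mathbb Z$, the functions $z_n$ converge weakly in $H^2_{\rm loc}$. Hence $E_w(v)\le1$. $\square$

Now fix $n$, write $p=p_n$, and replace the jumps of $p$ by steep ramps:

$$\psi_\varepsilon(x)=\min_{Q\text{ pixel}}\big\{p|_Q+\varepsilon^{-1}\operatorname{dist}_\infty(x,Q)\big\},$$

where $\operatorname{dist}_\infty$ is the distance in the maximum norm. This function is continuous and piecewise affine. It equals $p$ beyond the distance $C\varepsilon$ from $\Sigma_n$, and $\|\psi_\varepsilon-\varphi\|_\infty\le2\eta$ for small $\varepsilon$. Let $\Sigma^\varepsilon$ be the set where $\psi_\varepsilon$ is not locally affine.

Each ramp acts as a torsion bar, which makes all the jumps proportional to a single parameter.

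**Lemma 4.2** *Let $y_\varepsilon\in\mathcal B(\Sigma^\varepsilon)$ with $\|y_\varepsilon\|_\infty\le R$, where $\varepsilon\to0$. There are $t\in\mathbb R$ and $z\in\mathcal B(\Sigma_n)$ such that $y_\varepsilon-t\psi_\varepsilon\to z$ uniformly along a subsequence.*

**Proof.** On each pixel shrunk by $C\varepsilon$, the functions $y_\varepsilon$ are uniformly bounded in $H^2$, hence in $C^{1/2}$. A subsequence converges uniformly on these shrunk pixels to a function $y$. This limit is $H^2$ off $\Sigma_n$, extends continuously to each closed pixel, and has energy at most 1.

*Local analysis.* Let $x_\varepsilon\to x_*$ be points on pixel edges. Assume that either $x_\varepsilon$ is a fixed vertex, or its distance from the vertices is $\gg\varepsilon$. By (T2), after a symmetry of the grid, $p$ is seen from $x_\varepsilon$ to take a value $p_0$ in the lower half-plane and values $p_1\le p_2$ in the upper left and upper right quadrants. On bounded sets of $\xi$, and for small $\varepsilon$, $\psi_\varepsilon(x_\varepsilon+\varepsilon\xi)$ equals

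$$\Psi(\xi)=\min\big\{p_0+\xi_2^+,\ \ p_1+\max(\xi_1^+,\xi_2^-),\ \ p_2+\max(\xi_1^-,\xi_2^-)\big\},$$

where $s^\pm=\max(\pm s,0)$.

The graph of $\Psi$ has one connected plateau for each distinct value among $p_0,p_1,p_2$, and each plateau contains a quadrant. Every other facet is a ramp that contains a half-strip running between two plateaus. If the three values are distinct, one ramp borders all three plateaus. It is the facet $p_0+\xi_2$ when $p_0<p_1$, and the facet $p_1+\xi_1$ when $p_0>p_1$.

The functions $y_\varepsilon(x_\varepsilon+\varepsilon\xi)$ are bounded, and their Hessians off the creases are $O(\varepsilon)$ in $L^2$. A subsequence therefore converges locally uniformly to a bounded continuous function $Y$ that is affine on each facet of $\Psi$.

On a plateau, $Y$ is constant. By the $C^{1/2}$ bounds, this constant is the limit of $y$ at $x_*$ from the corresponding pixel. On a ramp, $Y$ is the affine function of $\Psi$ determined by the two adjacent plateau constants. A ramp bordering three plateaus makes these affine functions agree. Consequently,

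$$Y=\alpha+t_*\Psi\qquad\text{for some constants }\alpha,\ t_*. \tag{4.1}$$

In particular, all the jumps of $y$ at $x_*\in\Sigma_n$ equal $t_*$ times those of $p$.

*The ratio is constant.* Consider an edge of $\Sigma_n$, say a horizontal one. Away from its ends, it is lined by a ramp of width $O(\varepsilon)$. Let $j_\varepsilon(x_1)$ be the increment of $y_\varepsilon$ across this ramp. Then

$$\int|j_\varepsilon'|^2\,dx_1\le C\varepsilon\int_{\rm ramp}|\partial_1\partial_2y_\varepsilon|^2\,dx\to0 .$$

By the local analysis, $j_\varepsilon$ tends to the jump of $y$. So this jump is constant along the edge. By (4.1) at the vertices and by (T1), $t_*$ has the same value $t$ on all of $\Sigma_n$.

Thus $z=y-tp$ is continuous and belongs to $\mathcal B(\Sigma_n)$. In (4.1) we may take $t_*=t$ and $\alpha=z(x_*)$. Hence $y_\varepsilon-t\psi_\varepsilon-z\to0$ along every sequence of points within $O(\varepsilon)$ of the pixel edges. The same holds on the shrunk pixels, so the convergence is uniform. $\square$

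Finally fix $\varepsilon$, and replace the hinges by grooves. For small $\rho>0$, let $w_\rho$ be smooth, with $\rho^{3/2}\le w_\rho\le w$. We require $w_\rho=\rho^{3/2}$ within the distance $\rho$ of $\Sigma^\varepsilon$, and $w_\rho=w$ beyond the distance $2\rho$.

**Lemma 4.3** *As $\rho\to0$, we have $\max_xG_{w_\rho}(x,x)\to\infty$. Any sequence $y_\rho\in\mathcal B_{w_\rho}$ with $\|y_\rho\|_\infty\le R$ has a subsequence that converges uniformly to an element of $\mathcal B(\Sigma^\varepsilon)$.*

**Proof.** Mollify $\psi_\varepsilon\not\equiv0$ at the radius $\rho$. The Hessian of the result is $O(1/\rho)$ and is supported within the distance $\rho$ of $\Sigma^\varepsilon$. Its energy $E_{w_\rho}$ is therefore $O(\rho^{1/2})$, and the first claim follows from (1.2).

Next, $\|\nabla^2y_\rho\|_{L^2}\le C\rho^{-3/4}$. By the embedding into $C^{7/8}$, the oscillation of $y_\rho$ over distances $O(\rho)$ is $O(\rho^{1/8})$.

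Triangulate a square containing $\Omega$ so that $\Sigma^\varepsilon$ lies in the edges. On each triangle shrunk by $2\rho$, the functions $y_\rho$ are uniformly bounded in $H^2$. Hence, on each closed triangle,

$$|y_\rho(x)-y_\rho(x')|\le C|x-x'|^{1/2}+C\rho^{1/8}.$$

The Arzelà–Ascoli argument gives a uniformly convergent subsequence. Lower semicontinuity off $\Sigma^\varepsilon$ gives the energy bound for the limit. $\square$

**Proof of Theorem 1.2.** (a) By Mercer's theorem, $K-G_{w_0}$ is a uniform limit of finite sums of kernels $\varphi(x)\varphi(x')$, and we may take $\varphi\in C_c(\Omega)$. By induction on the number of terms, it suffices to approximate $G_w+\varphi\otimes\varphi$ by thinning an arbitrary $w$ on a set of small area.

Choose successively $n$ large, $\varepsilon$ small and $\rho$ small, and put $w'=w_\rho$. By Lemmas 4.1–4.3, we can arrange that:

- $|\{w'\ne w\}|<\eta$ and $\max_xG_{w'}(x,x)>R^2$;
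- every $y\in\mathcal B_{w'}$ with $\|y\|_\infty\le R$ is uniformly within $3\eta$ of some $v+t\psi_\varepsilon$, with $v\in\mathcal B_w$ and $t\in\mathbb R$.

Since $\|v\|_\infty\le R$ and $\|\psi_\varepsilon\|_\infty\ge m/2$, the number $t$ is bounded. Thus

$$\|y-v-t\varphi\|_\infty\le C\eta, \tag{4.2}$$

where, here and below, constants depend only on $R$ and $m$.

For $s\in[0,1]$ let $\hat w_s=(1-s)w+sw'$ and $F_s=G_{\hat w_s}-G_w\succeq0$. The number $\max_xF_s(x,x)$ is continuous in $s$. It vanishes at $s=0$ and exceeds $m^2$ at $s=1$. Fix $s$ so that it equals $m^2$.

By (1.2), every $y\in\mathcal B_{\hat w_s}\subset\mathcal B_{w'}$ then satisfies $\|y\|_\infty\le R$, and hence (4.2). Using (1.2) again, we obtain

$$F_s(\mu)\le C\eta\,\|\mu\|^2\qquad\text{whenever }\langle\mu,\varphi\rangle=0,$$

where $\|\mu\|$ is the total variation.

Take $x_0$ with $|\varphi(x_0)|=m$, and apply this to $\mu=\delta_x-\frac{\varphi(x)}{\varphi(x_0)}\delta_{x_0}$. The Cauchy–Schwarz inequality for $F_s$ gives, uniformly,

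$$F_s(x,x')=m^{-2}F_s(x_0,x_0)\,\varphi(x)\varphi(x')+O(\eta^{1/2}).$$

Taking the maximum on the diagonal shows that $F_s(x_0,x_0)=m^2+O(\eta^{1/2})$. Hence $F_s=\varphi\otimes\varphi+O(\eta^{1/2})$, as required.

(b) If $y\ge-r$, then $\int fy\le r\int|f|$. Therefore $\inf(\mathrm C)\le\inf(\mathrm P)$.

Conversely, let $u$ be admissible for (C). By (1.2), the compliance is convex in $w$. Replacing $w$ by $(1-s)w+sM^3$, with small $s>0$, makes the constraint strict and changes the weight arbitrarily little. So we may assume that its deflection $y$ satisfies $\int fy<r\int|f|$.

Choose $z\in C_c(\Omega)$, slightly above $-r$ on most of $\Omega$, such that

$$\min z>-r,\qquad\int fz\,dx>\int fy\,dx .$$

Put

$$\varphi=\frac{z-y}{\big(\int f(z-y)\,dx\big)^{1/2}} .$$

The kernel $G_w+\varphi\otimes\varphi$ maps $f$ to $z$. By (a), there are thicknesses $u_k\le u$ whose deflections converge uniformly to $z$. For large $k$ they are admissible for (P), and they weigh no more than $u$. $\square$

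**Remarks:** 1) Problem (C) is the classical minimum compliance problem for plates, which has been studied by homogenization methods, for example in [11].

2) The proof of (b) does not use the cubic law. For a sandwich plate, with $w=u$, problem (C) is convex in $u$. The value of the nonconvex problem (P) is then exactly the value of a convex problem.

3) The absence of a positive lower bound on the thickness is essential to the construction of the grooves. We do not claim that the grooved plates are sign-preserving.

4) Both theorems concern the model (1.1). The thicknesses constructed vary rapidly, and we make no claim about the corresponding three-dimensional bodies; see [16] for plate models adapted to rapidly varying thickness.
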